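\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\items}{\mathcal{M}}
\newcommand{\hMMS}{\widehat{MMS}}
\newcommand{\hTPS}{\widehat{TPS}}
\newcommand{\sP}{\#\mathrm{P}}
\newcommand{\sw}{\sigma_{\mathrm{win}}}
\newcommand{\slo}{\sigma_{\mathrm{lose}}}

\title{The Complexity of Bidding for a Fair Share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bidding game, agents compete for indivisible goods using budgets equal to their entitlements. Babaioff and Feige proved that an agent with an additive valuation has a strategy that secures half of every feasible share, however the others play. They gave a polynomial time strategy for the fraction $\frac12-\varepsilon$, for every fixed $\varepsilon>0$, and left open whether there is one for the fraction $\frac12$.

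Our main result is a negative answer, unless $\mathrm{FP}=\sP$. When values and entitlements are written in binary, computing the bids of any strategy that secures the fraction $\frac12$ is $\sP$-hard. This is tight, as a $\sP$ oracle suffices. We also classify worst-case-optimal play for every fixed rational entitlement. For entitlement $\frac12$ it is again $\sP$-hard, and again a $\sP$ oracle suffices. For every other rational entitlement in $(0,1)$ we prove an unconditional lower bound: there are valuations over $m$ goods, with $O(m)$-bit values, for which every optimal strategy can be forced to place a bid that takes $2^{\Omega(m)}$ bits to write as a fraction. The lower bounds concern strategies in this game, and not other allocation algorithms.
\end{abstract}

\section{Introduction}

This paper asks how much computation an agent needs in order to claim her fair share of a set of indivisible goods. One way to divide such goods, say among heirs with unequal claims, is to hand out artificial money in proportion to the claims, and then to auction repeatedly the right to choose an item. Each participant can then protect herself without knowing anything about the preferences of the others. However, this protection is useful only if she can find the bids that provide it. We determine how hard this is. We first recall the game and what is known about it.

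\subsection{Background}

There is a set $\items$ of $m$ goods, and the entitlements of the agents are positive and sum to~1. We take the point of view of one agent, with additive valuation $v$ and entitlement $b$. In the \emph{bidding game}~\cite{BEF21}, in the version studied by Babaioff and Feige~\cite{BF24} (henceforth BF24), every agent starts with a budget equal to her entitlement. In each of $m$ rounds a highest bidder pays her bid and takes one remaining item.

A strategy is \emph{$t$-safe} if it yields value at least $t$, whatever the entitlements and bids of the others, and however ties are broken. The worst case is a single \emph{adversary} who holds budget $1-b$, sees the agent's bid before he bids, and breaks ties. The largest $t$ for which there is a $t$-safe strategy is the \emph{max-min value}. A strategy that attains it is \emph{worst-case-optimal}, or simply optimal.

Let $k=\lfloor 1/b\rfloor$. The share $\hMMS(v,b)$ is the maximum, over partitions of $\items$ into $k$ bundles, of the least value of a bundle. A share is \emph{feasible} if it can always be given to all agents simultaneously, and BF24 show that $\hMMS(v,b)$ is the most that a feasible share can promise to our agent. The share $\hTPS(v,b)$ is the largest $z$ with $\sum_{e\in\items}\min(v(e),z)=kz$. It is at least $\hMMS(v,b)$, and is computable in polynomial time. We shall use the main result of BF24.

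\begin{theorem}[\cite{BF24}]\label{thm:BF}
For every additive valuation over goods and every entitlement, there is a $\frac12$-$\hTPS$-safe (and hence $\frac12$-$\hMMS$-safe) strategy.
\end{theorem}

BF24 also show that no fraction of $\hMMS$ above $\frac12$ is feasible, so the remaining room for improvement is computational. Their strategy is efficient except at one step, in which an agent with more than half of the budget has to collect half of the total value. They approximate this step, obtaining the fraction $\frac12-\varepsilon$ in time $2^{O(1/\varepsilon)}$ times a polynomial. They ask whether the step can be done exactly in polynomial time \cite[Section 1.3.7]{BF24}.

For optimal play they prove NP-hardness. They also bound the denominators of the critical budgets by $2^{2^m-1}$, and leave open whether such precision is really needed, and whether the max-min value can be decided in NP \cite[Section 4.3]{BF24}.

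\subsection{Our Results}

Throughout, valuations are additive with non-negative integer values, and entitlements are rational. Numbers are written in binary, and a strategy outputs each bid as a fraction. Hardness is under polynomial time Turing reductions.

\subsubsection{Safe strategies}

Our main result is that the loss of $\varepsilon$ cannot be removed by a better bidding strategy, unless $\mathrm{FP}=\sP$.

\begin{theorem}\label{thm:safe}
For every fixed integer $k\ge1$, computing the bids of any strategy that is $\frac12$-$\hMMS$-safe for all valuations and all entitlements in $(\frac1{k+1},\frac1k]$ is $\sP$-hard. In particular, it is $\sP$-hard to compute the first bid of a strategy that secures $\frac12v(\items)$ whenever $b>\frac12$.

Conversely, there is a $\frac12$-$\hTPS$-safe strategy, for all entitlements, that runs in polynomial time with a $\sP$ oracle.
\end{theorem}

The lower bound is not a consequence of the NP-hardness of optimal play. Here the agent is told her target, and knows that she can reach it. The upper bound may also be unexpected, as the game has $m$ rounds of alternation. The next proposition shows that hardness needs long values, a long entitlement, and a very accurate guarantee, all at once.

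\begin{proposition}\label{prop:poly}
Let $Q$ be the denominator of $b$. There is a $\frac12$-$\hTPS$-safe strategy whose running time is polynomial in the input length and in $\min(Q,v(\items))$. For every $\varepsilon>0$ there is a $(\frac12-\varepsilon)$-$\hTPS$-safe strategy whose running time is polynomial in the input length and in $1/\varepsilon$.
\end{proposition}

\subsubsection{Worst-case-optimal strategies}

For optimal play there is a dichotomy, in which the entitlement $\frac12$ stands alone.

\begin{theorem}\label{thm:opt}
Fix a rational entitlement $b\in(0,1)$.
\begin{enumerate}
\item If $b=\frac12$, then computing the first bid of any optimal strategy is $\sP$-hard. There is an optimal strategy that runs in polynomial time with a $\sP$ oracle, and whose bids have $O(m\log m)$ bits.
\item If $b\ne\frac12$, then for every sufficiently large $m$ there is a valuation over $m$ goods, with $O(m)$-bit values, with the following property. Against every optimal strategy the adversary can force, within $O(1)$ rounds, a bid that is not a fraction with denominator below $2^{2^{\Omega(m)}}$. The hidden constants depend only on $b$.
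\end{enumerate}
\end{theorem}

The second part uses no complexity assumption, and it covers the equal entitlement $\frac1n$ for every $n\ge3$. Its proof shows that the bound $2^{2^m-1}$ of BF24 is tight up to a constant factor in the top exponent. That bound, together with Lemma~\ref{lem:suff} below, also shows that bids of $O(2^m)$ bits suffice. Two further facts complete the picture.

\begin{proposition}\label{prop:value}
Given $v$, $b$ and $t$, deciding whether the max-min value is at least $t$ is $\sP$-hard and is in PSPACE. Moreover, every bundle value that is strictly below the max-min value can be secured with bids of $O(m\log m)$ bits.
\end{proposition}

By Toda's theorem~\cite{Toda91}, the decision problem is therefore not in NP unless the polynomial hierarchy collapses. We do not know whether it is PSPACE-hard. We also stress that our lower bounds say nothing about centralized allocation algorithms, or about variants of the game in which a winner may take several items.

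\subsection{Overview of Our Techniques}

\subsubsection{Reading a count from a bid}
The budget needed in order to reach a target, called its \emph{threshold}, obeys a nonlinear recursion. We add pairs of large items, of which each player must win exactly one. A pair of equal items shrinks the distance of thresholds from $\frac12$ by a factor of~3. After enough such pairs the recursion is almost linear, and further pairs of slightly unequal items make it count knapsack solutions. For the target $\frac12v(\items)$ the threshold itself reveals nothing, as it equals $\frac12$ by symmetry. But an agent with very little spare budget has essentially one safe first bid, and this bid reveals the count.

\subsubsection{Removing the alternation}
Thresholds can be approximated to inverse polynomial accuracy in polynomial time. We connect this coarse solution to the exact one by a complex parameter, and show that the resulting function is analytic on a disc of radius~2. Polynomially many Taylor coefficients then give polynomially many bits. Each coefficient is a sum over trees of polynomial size, and a counting oracle evaluates such sums.

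\subsubsection{Squaring an error}
Since the recursion is monotone, it is not clear how to make first order errors cancel. The cancellation comes from the symmetry between the players: whenever $y$ is a threshold, so is $1-y$. Combining the two, we get a gadget with a rational critical point, which squares the distance from that point. A second gadget moves any rational point to any rational point other than $\frac12$, so the squaring can be repeated. The result is a threshold that is below $b$ by a doubly exponentially small amount.

\subsection{Related Work}

The bidding game was introduced in~\cite{BEF21}. The closest work to ours is BF24, from which we take the threshold recursion and its symmetry. To our knowledge, their NP-hardness result was the strongest computational lower bound for the game. Ezra and Garbuz~\cite{EG26} prove a limitation of a different kind, concerning which shares safe strategies can guarantee at all.

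With two players the game is a \emph{poorman} game in the sense of Lazarus et al.~\cite{LLPSU99}, where the same recursion appears. In the related \emph{Richman} games, payments go to the opponent and the recursion is linear, so that the connection with counting is immediate. Meir, Kalai and Tennenholtz~\cite{MKT18} use Richman games for allocation. For poorman games on explicitly given graphs, Avni, Henzinger and Ibsen-Jensen~\cite{AHI18} place the threshold problem in PSPACE, and Avni et al.~\cite{AMS23} bound the loss from rounding bids to integers. Our Lemma~\ref{lem:suff} is a version of the latter argument. In our setting the graph is given implicitly and may be exponentially large. It is also very restricted, being generated by one sorted list of numbers.

Three general ideas are borrowed. Rounding a monotone dynamic program is the basis of deterministic approximate counting for knapsack~\cite{GKM11}. Truncating the Taylor series of an interpolation is in the spirit of Barvinok's method~\cite{Bar16}. Repeated squaring is a standard source of doubly exponentially small quantities~\cite{ABKM09}, and such quantities are known to arise in concurrent games~\cite{HKM09}.

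\section{Model and Preliminaries}

Let $V=(v_1,\dots,v_m)$ list the item values in non-increasing order, and let $S(V)$ be their sum. A player who always takes a most valuable remaining item gets at least $v_r$ when winning round $r$. So if the agent wins the set $W$ of rounds, she can ensure value $\sum_{r\in W}v_r$, and the adversary can ensure that she gets no more. We may thus assume that round $r$ sells an item of value $v_r$.

A \emph{position} is a pair $(V,t)$, where $V$ is the list of unsold values and the integer $t$ is the value that the agent still needs. If $V=(v_1,V')$, the position has two \emph{children}: $(V',t)$ after a loss, and $(V',t-v_1)$ after a win.

\subsection{Thresholds}

Let $g(h,\ell)=h/(1+h-\ell)$. For the empty list let $T_\emptyset(t)=0$ if $t\le0$, and $T_\emptyset(t)=1$ otherwise. The \emph{threshold} of a position is defined recursively by
\[
T_{(v_1,V')}(t)=g(h,\ell),\qquad h=T_{V'}(t),\qquad \ell=T_{V'}(t-v_1).
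\]
We write $D=1+h-\ell$. If $0\le\ell\le h\le1$, then $1\le D\le2$ and $\ell\le g(h,\ell)\le h$. Direct computation gives
\begin{equation}\label{eq:diff}
g(h+a,\ell+c)-g(h,\ell)=\frac{(1-\ell)a+hc}{D\,(D+a-c)}.
\end{equation}
As $(1-\ell)+h=D$, it follows that on the domain $0\le\ell\le h\le1$ the function $g$ is non-decreasing in each argument, and is 1-Lipschitz in the maximum norm.

\begin{lemma}\label{lem:basic}
Let $V$ have $m$ items and sum $S$, and let $\gamma_m=1/(4^m m!)$.
\begin{enumerate}
\item $T_V$ is non-decreasing. It is $0$ for $t\le0$, it is $1$ for $t>S$, and otherwise it lies in $[\frac1{m+1},\frac m{m+1}]$.
\item $T_V(t)+T_V(S+1-t)=1$.
\item If $t$ is the value of a bundle, then $T_V(t+1)-T_V(t)\ge\gamma_m$. Otherwise $T_V(t+1)=T_V(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being clear. Monotonicity is inherited from $g$, and item~2 follows from $g(1-\ell,1-h)=1-g(h,\ell)$. If $t\le0$ then $h=\ell=0$. If $t\ge1$ then $h\ge\frac1m$, so $g(h,\ell)\ge\frac h{1+h}\ge\frac1{m+1}$. The rest of item~1 follows from item~2.

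For item~3, let $a$ and $c$ be the increases in $h$ and $\ell$ when $t$ is replaced by $t+1$. By induction each is either $0$ or at least $\gamma_{m-1}$, and one of them is positive exactly when $t$ is a bundle value. If $a>0$, then $\ell\le h<1$, so $1-\ell\ge\frac1m$. If $a=0<c$, then $h\ge\ell+c>0$, so $h\ge\frac1m$. In both cases \eqref{eq:diff} is at least $\gamma_{m-1}/(4m)$.
\end{proof}

We call $(V,S(V)+1-t)$ the \emph{mirror} of $(V,t)$. The children of the mirror are the mirrors of the children.

\subsection{Safe Bids}

Suppose that the agent has budget $x$, and that the two budgets total $Z$. Her \emph{surplus} is $\sigma=x-T_V(t)Z$. Let $\alpha^*=Z(1-1/D)$. If she bids $\alpha=\alpha^*+\Delta$ and the winner pays $\alpha$, her new surplus is one of
\begin{equation}\label{eq:surplus}
\slo=x-h(Z-\alpha)=\sigma+h\Delta,\qquad
\sw=x-\alpha-\ell(Z-\alpha)=\sigma-(1-\ell)\Delta .
\end{equation}
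Consequently, with $T=T_V(t)=h/D$,
\begin{equation}\label{eq:avg}
(1-T)\,\slo+T\,\sw=\sigma .
\end{equation}
The next two lemmas show that a target $t\ge1$ can be secured if and only if $b>T_V(t)$. This is the threshold property of BF24, in the quantitative form that we need.

\begin{lemma}\label{lem:nec}
If a strategy secures a target $t\ge1$ from the position $(V,t)$, then $\sigma>0$, and its first bid satisfies $\slo>0$ and $\sw\ge0$.
\end{lemma}

\begin{proof}
We use induction on $m$. Necessarily $t\le S(V)$, so $m\ge1$ and $T<1$. If $\alpha\le Z-x$, the adversary may match the bid and win, so $\slo>0$ by induction. Otherwise $\slo\ge x-(Z-\alpha)>0$. The adversary may also let the agent win. If $t-v_1\ge1$, then $\sw>0$ by induction. Otherwise $\ell=0$ and $\sw=x-\alpha\ge0$. Now \eqref{eq:avg} gives $\sigma>0$.
\end{proof}

\begin{lemma}\label{lem:suff}
Let $b-T_V(t)\ge\delta>0$. There is a $t$-safe strategy whose bids have $O(\log(2m/\delta))$ bits. It runs in time polynomial in the input length and in $\log(1/\delta)$, given $\delta$ and an oracle for thresholds with additive error at most $\delta/(32m)$.
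\end{lemma}

\begin{proof}
Let $\eta$ be a power of two in $(\frac{\delta}{4m},\frac{\delta}{2m}]$. The agent keeps a number $Z$, initially~1, and subtracts her own bid from it after every round. Then $Z-x$ is always at least the total budget of the others, and in particular $x\le Z$.

In each round she estimates $h$ and $\ell$ to within $\eta/8$, which gives $\alpha^*$ to within $\eta/4$. She subtracts $\eta/4$, rounds down to a multiple of $\eta/2$, and bids the result, or $0$ if it is negative. Thus $-\eta\le\Delta\le0$. By \eqref{eq:surplus} her surplus drops by at most $\eta$ per round, so it stays positive. The bids are legal, since $\alpha\le\alpha^*\le TZ<x$. At the end, a positive surplus and $x\le Z$ imply that the threshold is $0$, so the target has been reached.
\end{proof}

\subsection{Adding Large Items}

Our constructions repeatedly put large items in front of a list. Their effect is described by the maps
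\[
L(y)=g(y,0)=\frac y{1+y},\qquad R(y)=g(1,y)=\frac1{2-y},
\]
\[
G(u,w)=g(R(u),L(w))=\frac{1+w}{3-u+w},\qquad H(u,w)=g\Big(\frac{1+u}3,\frac w{1+2w}\Big).
\]

\begin{lemma}\label{lem:add}
Let $B>S(V)$, $a\ge0$ and $S(V)+1-B\le t\le B$ be integers. Put $u=T_V(t)$ and $w=T_V(t-a)$.
\begin{enumerate}
\item $T_{(B,V)}(t)=L(u)$ and $T_{(B,V)}(B+t)=R(u)$.
\item $T_{(B+a,B,V)}(B+t)=G(u,w)$, and the children have thresholds $R(u)$ and $L(w)$.
\item $T_{(B+a,B,B,V)}(B+t)=H(u,w)$.
\end{enumerate}
In item~1 both positions have $(V,t)$ as a child. In items~2 and~3, a win followed by losses leads to $(V,t-a)$.
\end{lemma}

\begin{proof}
Item~1 holds because $T_V(t-B)=0$ and $T_V(B+t)=1$. Its first equality uses only $t\le B$, so it also applies to $t-a$. In items~2 and~3 the children have targets $B+t$ and $t-a$. In item~2 their thresholds are therefore $R(u)$ and $L(w)$. In item~3 they are $G(u,u)=\frac{1+u}3$ and $L(L(w))=\frac w{1+2w}$.
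\end{proof}

\section{A Single Bid Counts Knapsack Solutions}\label{sec:hard}

In this section we prove all the $\sP$-hardness claims. We first embed a count in a threshold (Section~\ref{sec:embed}), and then show that safe bids reveal it (Section~\ref{sec:reveal}).

\subsection{The Construction}\label{sec:embed}

Let $a_1,\dots,a_n$ be positive integers with sum $A$. Let $N(z)$ be the number of sets $I\subseteq[n]$ with $\sum_{i\in I}a_i<z$. Computing $N(t)$ for a given $t$ is the $\sP$-hard problem \#\textsc{Knapsack} (see, e.g., \cite{DF88}). Complementation gives $N(t)+N(A+1-t)=2^n$, so we may assume that $\frac{A+1}2\le t\le A$.

Define
\[
d_1=\dots=d_{2n}=0,\qquad d_{2n+i}=a_i\ \ (i\in[n]),\qquad d_{3n+1}=2t-A-1 .
\]
Let $B_j=3^j(A+1)$ and $O_j=B_1+\dots+B_j$. Let $V_0$ be the empty list, and let $V_j=(B_j+d_j,B_j,V_{j-1})$ for $1\le j\le3n+1$. We have $S(V_{j-1})\le2O_{j-1}+A=B_j-2A-3$. So the lists are sorted, and Lemma~\ref{lem:add} applies to $V_{j-1}$ and $B_j$ with every target $O_{j-1}+z$ for which $|z|\le2A$.

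Put $u(z)=T_{V_{3n}}(O_{3n}+z)$, $\eta=9^{-n}/2$ and $\kappa=6^{-n}\eta$.

\begin{lemma}\label{lem:count}
For $0\le z\le A+1$ we have $\big|u(z)-\frac12-\kappa(2N(z)-2^n)\big|\le\kappa/4$.
\end{lemma}

\begin{proof}
Let $f_j(z)=T_{V_j}(O_j+z)-\frac12$. Lemma~\ref{lem:add} gives
\[
f_j(z)=\frac{f_{j-1}(z)+f_{j-1}(z-d_j)}{2\,\big(3-f_{j-1}(z)+f_{j-1}(z-d_j)\big)} .
\]
When this is unfolded from $j=3n$ and $0\le z\le A+1$, all arguments stay in $[-A,A+1]$, where the formula is valid. If $d_j=0$, then $f_j=f_{j-1}/3$. Hence $f_{2n}(z)=\eta$ for $z\ge1$, and $f_{2n}(z)=-\eta$ for $z\le0$.

In each of the next $n$ steps, the difference $\xi=f_{j-1}(z)-f_{j-1}(z-d_j)$ lies in $[0,2\eta]$, and the bound $|f_j|\le\eta$ is preserved. Replacing the denominator by~6 changes the expression by at most
\[
2\eta\cdot\frac{\xi}{6(3-\xi)}\le\frac{\eta^2}3 .
\]
The resulting linear recursion multiplies earlier errors by at most $\frac13$, so the total error is at most $\eta^2/2\le\kappa/4$. Its solution is $6^{-n}\sum_{I\subseteq[n]}f_{2n}(z-\sum_{i\in I}a_i)=\kappa(2N(z)-2^n)$.
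\end{proof}

\subsection{Safe Bids Reveal the Count}\label{sec:reveal}

Let $V=V_{3n+1}$ and $t^*=O_{3n+1}+t$. Then $S(V)=2t^*-1$, so collecting half of the total value means reaching $t^*$. By Lemma~\ref{lem:basic}, $T_V(t^*)=\frac12$ and $u(A+1-t)=1-u(t)$. By Lemma~\ref{lem:add}, the children of $(V,t^*)$ have thresholds
\[
h=R(u(t))=\frac1{2-u(t)},\qquad \ell=L(u(A+1-t))=1-h .
\]

\begin{lemma}\label{lem:pin}
Suppose that $\alpha$ satisfies
\begin{equation}\label{eq:pin}
\tfrac12+\varepsilon-h(1-\alpha)\ge0\qquad\text{and}\qquad\tfrac12+\varepsilon-\alpha-\ell(1-\alpha)\ge0 .
\end{equation}
Then from $\alpha$ one can compute $N(t)$ in polynomial time, up to an additive error of $2\varepsilon/\kappa+\frac18$.
\end{lemma}

\begin{proof}
As $\ell=1-h$, the inequalities say that $|h(1-\alpha)-\frac12|\le\varepsilon$. Multiplying by $2/h\le4$ gives $|2\alpha-u(t)|\le4\varepsilon$. Now apply Lemma~\ref{lem:count}.
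\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:safe}]
Let $\varepsilon=\kappa/8$. For $k=1$, take the list $V$ and $b=\frac12+\varepsilon$. Here $\hMMS=S(V)$, so the agent must reach $t^*$. By Lemma~\ref{lem:nec} her first bid satisfies \eqref{eq:pin}. It therefore gives $N(t)$ to within $\frac38$, and hence exactly.

For general $k$, add $k-1$ items of value $S(V)$, and define $b$ by $\frac b{1-(k-1)b}=\frac12+\varepsilon$. Then $\frac1{k+1}<b<\frac1k$, and again $\hMMS=S(V)$. The adversary bids $b$ in each of the first $k-1$ rounds, wins them, and takes the added items. Up to a scaling of the budgets, we are now in the case $k=1$. So the bid in round $k$ reveals $N(t)$.
\end{proof}

With entitlement exactly $\frac12$ the agent aims for $t^*-1$. We need to make sure that this lower target does not leave her too much freedom.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:opt}, part 1]
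Take a \#\textsc{Knapsack} instance with weights $c_1,\dots,c_r$, bound $\theta\ge1$ and answer $N_0$. Form a new instance with $t=20\theta-2$. Its weights are $20c_1,\dots,20c_r$, four weights equal to~4, and one weight equal to $t-1$. Sets that avoid the last weight have sums divisible by~4. It follows that $N(t)=16N_0+1$, and that exactly one set $I$ has its sum in $\{t-1,t\}$. The latter property is preserved if we have to replace $t$ by $A+1-t$. Build $V$ from the new instance.

Take the larger item of pair $2n+i$ for every $i\in I$, and the smaller item of every other pair. This bundle has value $t^*-1$ or $t^*$, so either it or its complement has value $t^*-1$. By Lemma~\ref{lem:basic}, $T_V(t^*-1)<T_V(t^*)=\frac12$. Hence an optimal strategy secures $t^*-1$.

The children of $(V,t^*-1)$ have thresholds $h'=R(u(t-1))$ and $\ell'=L(u(A-t))$. Since $I$ is unique, both $N(t)-N(t-1)$ and $N(A+1-t)-N(A-t)$ are at most~1. The maps $L$ and $R$ are 1-Lipschitz on $[0,1]$, so Lemma~\ref{lem:count} gives $h'\ge h-3\kappa$ and $\ell'\ge\ell-3\kappa$. By Lemma~\ref{lem:nec}, the first bid then satisfies \eqref{eq:pin} with $\varepsilon=3\kappa$. It gives $N(t)$ with error below~7, and this determines $N_0$.
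\end{proof}

The hardness claim of Proposition~\ref{prop:value} follows as well. For an integer $0\le J\le2^n$, let $b=\frac12+\kappa(2J+1-2^n)$. By Lemma~\ref{lem:count}, the agent can secure $O_{3n}+t$ in the list $V_{3n}$ if and only if $N(t)\le J$. Binary search on $J$ finds $N(t)$.

\section{Matching Upper Bounds}\label{sec:upper}

By Lemma~\ref{lem:suff}, it suffices to approximate thresholds. We give two algorithms for this (Section~\ref{sec:approx}), and then derive the strategies (Section~\ref{sec:strategies}).

\subsection{Approximating Thresholds}\label{sec:approx}

For an integer $p\ge1$, define $\tilde T$ by the same recursion as $T$, except that every value is rounded down to a multiple of $2^{-p}$.

\begin{lemma}\label{lem:coarse}
We have $0\le T-\tilde T\le m2^{-p}$ at every position. The functions $\tilde T$ for all suffixes of $V$ can be computed in time polynomial in the input length, $p$, and $\min(2^p,S(V))$.
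\end{lemma}

\begin{proof}
Rounding down preserves monotonicity in $t$, so $g$ is only applied to pairs with $\ell\le h$. The error bound follows because $g$ is monotone and 1-Lipschitz on such pairs. Each function is a monotone step function with at most $\min(2^p,S(V)+1)$ jumps, and we store the list of jumps. The function for $(v_1,V')$ can jump only at a jump of the function for $V'$, or at such a jump shifted by $v_1$.
\end{proof}

\begin{lemma}\label{lem:oracle}
With a $\sP$ oracle, $T_V(t)$ can be computed to within $2^{1-p}$ in time polynomial in the input length and $p$.
\end{lemma}

\begin{proof}
Compute $\tilde T$ with rounding step $\eta$, a power of two in $(\frac1{64m^2},\frac1{32m^2}]$. This takes polynomial time. For a position $\nu$ with children $\nu_0$ (loss) and $\nu_1$ (win), let $\rho_\nu=g(\tilde T_{\nu_0},\tilde T_{\nu_1})-\tilde T_\nu\in[0,\eta)$. Define rational functions of a complex variable $\zeta$ as follows. If no items remain, $E_\nu=0$. Otherwise,
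\[
E_\nu(\zeta)=\zeta\rho_\nu+g\big(\tilde T_{\nu_0}+E_{\nu_0}(\zeta),\ \tilde T_{\nu_1}+E_{\nu_1}(\zeta)\big)-g(\tilde T_{\nu_0},\tilde T_{\nu_1}).
\]
By induction, $E_\nu(0)=0$ and $\tilde T_\nu+E_\nu(1)=T_\nu$.

We claim that if $r$ items remain at $\nu$, then on the disc $|\zeta|\le2$ the function $E_\nu$ has no pole and $|E_\nu|\le4\eta r$. Suppose that both children are bounded by $e=4\eta(r-1)\le\frac1{8m}$. In \eqref{eq:diff} we then have $|D+a-c|\ge1-2e$, and so
\[
|E_\nu|\le2\eta+\frac e{1-2e}\le2\eta+e+4e^2\le e+4\eta .
\]
This proves the claim. In particular $|E_\nu|\le1$ on the disc. By Cauchy's estimate, the coefficient of $\zeta^j$ in $E_\nu$ has absolute value at most $2^{-j}$. So the coefficients of $\zeta,\dots,\zeta^p$ sum to $E_\nu(1)$ up to an error of $2^{-p}$.

It remains to compute this sum. Expanding \eqref{eq:diff} as a geometric series in $(c-a)/D$ gives the identity of formal power series
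\[
E_\nu=\zeta\rho_\nu+\sum_{i+j\ge1}\beta_{\nu,i,j}\,E_{\nu_0}^{\,i}E_{\nu_1}^{\,j}.
\]
Each $\beta_{\nu,i,j}$ is a rational number, computable in time polynomial in the input length and $i+j$.

If no items remain at $\nu$, there are no \emph{$\nu$-trees}. Otherwise, a $\nu$-tree is one of the following.
\begin{itemize}
\item A single leaf. Its weight is $\rho_\nu$.
\item A root labeled $(i,j)\neq(0,0)$, followed by a sequence of $i$ $\nu_0$-trees and then $j$ $\nu_1$-trees. Its weight is $\beta_{\nu,i,j}$ times the product of their weights.
\end{itemize}
By induction, the coefficient of $\zeta^d$ in $E_\nu$ is the total weight of the $\nu$-trees with $d$ leaves.

A tree with at most $p$ leaves has at most $pm$ vertices, each with at most $p$ children. So it has a canonical encoding of some polynomial length $q$, from which its weight can be computed in polynomial time. Round every weight to a multiple of $2^{-p-q}$, which adds a total error of at most $2^{-p}$. After scaling by $2^{p+q}$, the sum of the positive weights and the sum of the absolute values of the negative weights are $\sP$ functions.
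\end{proof}

\subsection{The Strategies}\label{sec:strategies}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:safe}, and of Proposition~\ref{prop:poly}]
Let $k=\lfloor1/b\rfloor$, $\tau=\hTPS(v,b)$ and $t=\lceil\tau/2\rceil$. We may assume that $\tau>0$. By Theorem~\ref{thm:BF}, every entitlement in $(\frac1{k+1},\frac1k]$ suffices to secure $t$. Hence $T_V(t)\le\frac1{k+1}$, and
\[
b-T_V(t)\ge\frac1{Q(k+1)}\ge\frac1{2Q^2}.
\]
Apply Lemma~\ref{lem:suff} with $\delta=1/(2Q^2)$. Using Lemma~\ref{lem:oracle} for the thresholds proves the upper bound in Theorem~\ref{thm:safe}. Using Lemma~\ref{lem:coarse} with $2^p=O(m^2Q^2)$ proves the first claim of Proposition~\ref{prop:poly}.

For the second claim, let $\lambda=\varepsilon\tau/m$. Define a list $V'$ by $v'_r=\lfloor\min(v_r,\tau)/\lambda\rfloor$, and let $t'=\lceil\tau/(2\lambda)\rceil-m$. A set of rounds worth at least $\tau/2$ under $V$ is worth at least $t'$ under $V'$. So $T_{V'}(t')\le\frac1{k+1}$ as well. Since $S(V')\le m^2/\varepsilon$, the agent can secure $t'$ under $V'$ within the required time. This gives her at least $\lambda t'\ge(\frac12-\varepsilon)\tau$ under $V$.
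\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:opt}, part 1]
By Lemma~\ref{lem:basic}, if $T_V(t)\ne\frac12$ then $T_V(t)$ and $1-T_V(t)$ are distinct values of $T_V$. So $|T_V(t)-\frac12|\ge\gamma_m/2$. Lemma~\ref{lem:oracle} and binary search therefore find the largest $t$ with $T_V(t)<\frac12$, which is the max-min value. Now apply Lemma~\ref{lem:suff} with $\delta=\gamma_m/2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Proposition~\ref{prop:value}]
Write a threshold as $X/(X+Y)$. At the end of the game $(X,Y)$ is $(0,1)$ or $(1,0)$. In terms of the pairs of the two children, the recursion reads $(X,Y)=\big(X_0(X_1+Y_1),\,Y_1(X_0+Y_0)\big)$. Thus $X$ and $Y$ are integers with $2^{O(m)}$ bits, given by formulas of depth $O(m)$ in $+$ and $\times$. Addition, multiplication and comparison of integers take logarithmic space. Recomputing bits on demand, we can test whether $T_V(t)<b$ in polynomial space.

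If $t_0$ is a bundle value below the max-min value $t_1$, then $T_V(t_0)\le T_V(t_1)-\gamma_m<b-\gamma_m$. Apply Lemma~\ref{lem:suff} with $\delta=\gamma_m$.
\end{proof}

\section{Optimal Bids of Exponential Length}\label{sec:long}

In this section we prove the second part of Theorem~\ref{thm:opt}. We build two gadgets (Section~\ref{sec:gadgets}), and then iterate them and show that the agent must bid with matching precision (Section~\ref{sec:force}).

\subsection{Two Gadgets}\label{sec:gadgets}

Write $(p:q)$ for the number $p/(p+q)$, and call $p/q$ its \emph{odds}. Then $L(p:q)=(p:p+q)$ and $R(p:q)=(p+q:q)$. The odds of $G(u,w)$ and of $H(u,w)$ are, respectively,
\begin{equation}\label{eq:odds}
\frac{1+w}{2-u}\qquad\text{and}\qquad\frac{(1+u)(1+2w)}{3(1+w)} .
\end{equation}
We write compositions of $L$ and $R$ as words, applied from right to left. By Euclid's algorithm, every rational in $(0,1)$ other than $\frac12$ is the image of $\frac13$ or of $\frac23$ under a word. As $\frac12=L(1)$, $\frac13=LL(1)$ and $\frac23=RL(1)$, every rational $c\in(0,1)$ is also the image of~1 under a word. Let $\lambda(c)$ be the length of such a word.

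Say that $y$ \emph{occurs} in $V$ if $y=T_V(t)$ for some $t$, which we may take in $[0,S(V)+1]$. If $y$ occurs, then so does $1-y$, at the mirror position. Lemma~\ref{lem:add} with $B=S(V)+1$ gives three ways of extending $V$.
\begin{itemize}
\item After a \emph{single step}, $L(y)$ and $R(y)$ occur for every $y$ that occurred in $V$.
\item Given $u>w$ that occur in $V$, a \emph{pair step} makes $G(u,w)$ occur.
\item Given $u>w$ that occur in $V$, a \emph{triple step} makes $H(u,w)$ occur.
\end{itemize}
In the last two steps, $a$ is the difference between the targets of $u$ and $w$. Each step multiplies $S(V)+1$ by at most~5. Since $1$ occurs in every list, a rational $c\in(0,1)$ occurs after any run of at least $\lambda(c)$ single steps.

\begin{definition}
A map $f$ on an interval $J\subseteq(0,1)$ is \emph{realizable} if there is a constant $K$ with the following property. For every position $(V,t)$ with threshold $y\in J$, at most $K$ steps produce a list that has a position with threshold $f(y)$, from which some sequence of wins and losses leads to $(V,t)$ or to its mirror.
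\end{definition}

The maps $L$, $R$ and $y\mapsto1-y$ are realizable, and so are compositions of realizable maps. Our first gadget has a rational critical point.

\begin{lemma}\label{lem:square}
There is a realizable map $\phi$ on a neighborhood of $\frac{17}{24}$, and a constant $C_0$, such that for all $y\ne\frac{17}{24}$ in this neighborhood,
\[
0<\phi(y)-\tfrac{625}{1154}\le C_0\big(y-\tfrac{17}{24}\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $y=(s:1)$. After three single steps, $LLL(y)=(s:3s+1)$ and $LRR(y)=(s+2:s+3)$ both occur. Put $u=1-LLL(y)$ and $w=LRR(y)$. At $y=\frac{17}{24}$ we have $s=\frac{17}7$ and $u=\frac{58}{75}>\frac{31}{69}=w$. So near this point a pair step realizes $\phi(y)=G(u,w)$. By \eqref{eq:odds}, the odds of $\phi(y)$ are
\[
\frac{(3s+7)(4s+1)}{(2s+5)(5s+1)}=\frac{625}{529}+\frac{2\,(7s-17)^2}{529\,(2s+5)(5s+1)} .
\]
The lemma follows, as $(625:529)=\frac{625}{1154}$.
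\end{proof}

Our second gadget moves one rational point to another.

\begin{lemma}\label{lem:reset}
Let $c,c'\in(0,1)$ be rational, with $c'\ne\frac12$. There is a smooth, strictly increasing, realizable map $\psi$ on a neighborhood of $c$, with $\psi(c)=c'$.
\end{lemma}

\begin{proof}
First let $c'=\frac13$. Choose an integer $j\ge\lambda((1:6c))$, and put $\nu=\frac1c+6j+1$. Perform $6j+1$ single steps. Then $w=L^{6j+1}(y)$ occurs. Since $1/L(y)=1/y+1$, we have $w=1/\nu$ when $y=c$. The constant
\[
u=LR^j(1:6c)=L(\nu-1:6)=\frac{\nu-1}{2\nu+4}
\]
also occurs, because it is the image of~1 under a word of length at most $2j+1$. As $\nu>4$, we have $u>1/\nu$. So near $c$ a triple step realizes $\psi(y)=H(u,L^{6j+1}(y))$. By \eqref{eq:odds} this map is strictly increasing, and at $y=c$ its odds are
\[
\frac13\cdot\frac{3(\nu+1)}{2(\nu+2)}\cdot\frac{\nu+2}{\nu+1}=\frac12 .
\]
Thus $\psi(c)=\frac13$.

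For $c'=\frac23$, take the map $\psi$ just constructed for the point $1-c$, and use $y\mapsto1-\psi(1-y)$. For any other $c'$, follow one of these two maps by a suitable word in $L$ and $R$.
\end{proof}

\subsection{Forcing a Long Bid}\label{sec:force}

Define the \emph{excess} of the agent at a position with threshold $T$ to be $x/Z-T$. The adversary can keep a small excess small, along any path that he likes.

\begin{lemma}\label{lem:force}
Consider a position with at most $m$ items and threshold $T\in(0,1)$. Suppose that the excess $e$ is at most $\frac1{4(m+1)^2}$, and that the agent follows a strategy that secures the target. The adversary can move to any child whose threshold lies in $(0,1)$, with the winner paying exactly the agent's bid. The new excess lies in $(0,\,4(m+1)e]$.
\end{lemma}

\begin{proof}
Scale the budgets so that $Z=1$ and $\sigma=e$. By Lemma~\ref{lem:nec}, $\slo$ and $\sw$ are non-negative. Both $T$ and $1-T$ are at least $\frac1{m+1}$, so \eqref{eq:avg} shows that $\slo,\sw\le(m+1)e$. From $\sw\ge0$ and $\ell\le T$ we get $\Delta\le(m+1)e\le\frac14$. The new total budget is therefore $1-\alpha=1/D-\Delta\ge\frac14$. So in either child the excess is at most $4(m+1)e\le\frac1{m+1}$.

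The adversary can always let the agent win. If $h<1$, then $h\le1-\frac1{m+1}$, and so $x/(1-\alpha)\le h+\frac1{m+1}\le1$. This means that $\alpha\le1-x$, so he can also afford to match the bid. The new excess is positive by Lemma~\ref{lem:nec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}, part 2]
Let $c=\frac{17}{24}$. By Lemma~\ref{lem:reset}, choose $\psi_1$ with $\psi_1(\frac{625}{1154})=c$, and $\psi_2$ with $\psi_2(\frac{529}{1154})=b$. The maps $\Phi(y)=\psi_1(\phi(y))$ and $\Psi(y)=\psi_2(1-\phi(y))$ are realizable near $c$. By Lemma~\ref{lem:square}, there are constants $C\ge1$ and $0<\varepsilon_0\le\frac1{2C}$ such that whenever $0<|y-c|\le\varepsilon_0$,
\[
0<\Phi(y)-c\le C(y-c)^2\qquad\text{and}\qquad0<b-\Psi(y)\le C(y-c)^2 .
\]

Fix a rational $y_0$ with $0<|y_0-c|\le\varepsilon_0$. It occurs after $\lambda(y_0)$ single steps from the empty list. Apply $\Phi$ a total of $d$ times. This gives a position with threshold $c+s$, where $0<|s|\le2^{-2^d}$. Then apply $\Psi$ once, and call the resulting position $(V,t)$. It satisfies
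\[
0<b-T_V(t)\le Cs^2 .
\]
The list has $O(d)$ items and sum $2^{O(d)}$. Given a large $m$, choose $d=\Omega(m)$ so that it has at most $m$ items. Pad it with items of value~0, which does not change any threshold. Note that $T_V(t)$ has denominator $2^{2^{\Omega(m)}}$, as it is so close to $b$ and differs from it.

Since $T_V(t)<b$, every optimal strategy secures $t$. As $\Psi$ is realizable, a path of at most $K$ rounds leads from $(V,t)$ to a position with threshold $c+s$ or $1-c-s$. Here $K$ depends only on $b$. All thresholds along this path lie in $(0,1)$, because a position with threshold $0$ or $1$ has only children with the same threshold.

For large $m$, the quantity $(4m+4)^KCs^2$ is smaller than both $|s|/2$ and $\frac1{4(m+1)^2}$. By Lemma~\ref{lem:force}, the adversary can follow the whole path, and the final excess is at most $|s|/2$. At that point, for $c'=\frac{17}{24}$ or $c'=\frac7{24}$,
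\[
0<|x/Z-c'|\le2|s| .
\]

Suppose that all the agent's bids along the path are fractions with denominators at most $M$, and let $Q$ be the denominator of $b$. The numbers $x$ and $Z$ are obtained from $b$ and $1$ by subtracting such bids. So they have a common denominator of at most $QM^K$. As $Z\le1$, the fraction $x/Z$ also has denominator at most $QM^K$. Hence $2|s|\ge1/(24QM^K)$, which gives
\[
M\ge(48Q|s|)^{-1/K}=2^{2^{\Omega(m)}} .\qedhere
\]
\end{proof}

\end{document}
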